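# Basis Pursuit beyond the Donoho–Tanner Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With isotropic Gaussian data, minimum $\ell_1$-norm interpolation needs about $2k\log(p/k)$ samples to recover a typical $k$-sparse vector in dimension $p\gg k$. The same threshold appears for so many other designs that it is usually regarded as the limit of the method. We show that it is not, and that the logarithm can be removed. We construct a feature covariance for which ordinary basis pursuit recovers almost every support, with arbitrary signs and magnitudes, from $O(k)$ samples, whatever the value of $p$. The construction attains, up to constants, the best trade-off between sample size and stability available to any estimator. We also prove that weakly correlating the features in pairs beats the Donoho–Tanner curve at every sparsity fraction below $\varepsilon_0\approx0.027$.

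## I. Introduction

Basis pursuit [1] selects, among the linear models that interpolate the data, the one of smallest $\ell_1$ norm. It is the noiseless limit of the Lasso and the standard estimator of sparse regression [2]. For i.i.d. Gaussian data its performance is known exactly. With $n$ samples, $p$ features and $k=\varepsilon p$ nonzero coefficients, it succeeds when $n/p$ exceeds the Donoho–Tanner threshold $\alpha_{\rm DT}(\varepsilon)$ and fails below it [3–6]. For small $\varepsilon$, this threshold is about $2\varepsilon\log(1/\varepsilon)$.

The same curve has been observed for many random and deterministic designs [7, 8], and proved for broad classes of matrices with independent entries [9, 10]. For signals with random signs, the known ways of crossing it change the estimator, for instance to reweighted $\ell_1$ minimization [11] or to Bayesian message passing on spatially coupled matrices [12, 13]. Moreover, if basis pursuit must recover *every* $k$-sparse vector, then every matrix needs order $k\log(p/k)$ rows [14, 15].

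That lower bound does not apply to typical signals, which are the subject of the phase transition. This leaves a basic question: *if the support and signs are uniformly random, can any design make basis pursuit succeed with fewer samples than Gaussian data, and is the logarithm necessary?*

We answer both parts. The best threshold over all designs is of order $\varepsilon$, so the Donoho–Tanner curve is suboptimal by a factor that diverges as $\varepsilon\to0$. The estimator is unchanged, all features have the same variance, and the design carries no information about the support. The gain comes from correlations between features.

### Summary of main results

a) For all $k<p$ there is a Gaussian design under which $O(k)$ samples suffice for basis pursuit, on all but a fraction $O(1/k)$ of the supports (Theorem 3). No design can go below $(2-o(1))k$ samples as $p/k\to\infty$ (Theorem 4).

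b) Suppose approximately sparse vectors must be recovered with approximation factor $K$ on most supports. The optimal sample size over all designs and all estimators is then of order $k\,(1+\log(p/k)/\log K)$, and basis pursuit attains it (Corollary 2).

c) Nearly isotropic designs already cross the curve. Correlation $r$ within disjoint pairs of features lowers the threshold by at least a multiple of $r^4$ whenever $\varepsilon<\varepsilon_0$. This covers sampling ratios $n/p$ up to about $0.13$ (Theorem 5).

For a), we place the features on a self-similar set in a Euclidean space of fixed dimension, and take each sample to be a multiscale random function on this set. The function is smooth enough that one quadratic correction per nonzero coefficient produces a dual certificate. It is rough enough that the rare nonzero coefficients lying close together can be separated at bounded average cost.

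### Further related work

*Universality and correlated designs —* Universality theorems now cover nearly deterministic matrices, for regularized regression [16] and for first-order methods [17]. For correlated Gaussian data, Takeda and Kabashima [18] found by the replica method that strong one-dimensional correlations slightly degrade recovery. Huang [19] and Celentano, Montanari and Wei [20] characterized the Lasso for a given covariance, and Huang showed that the threshold then depends on the signs of the signal. Our pair computation starts from the same type of variational formula. We know of no earlier proof that a design beats $\alpha_{\rm DT}$ for uniformly random supports and signs.

*Bounds without $\log p$ —* Nonnegative vectors can be recovered by linear programming from $2k+1$ moments [21]. For signed vectors, super-resolution theory gives bounds that do not depend on the grid size, provided the support is well separated [22–24]. A random support is separated only at scale $k^{-2}$, so [23] gives $O(k\log^2k)$ samples for random signs and $p\gg k^2$. This does not improve on Gaussian data in the proportional regime. We borrow from this literature the use of certificates with a quadratic peak at each support point.

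*Polytopes —* Recoverable sign patterns correspond to faces of a centrally symmetric polytope [3]. The largest possible number of such faces is a long-standing problem [25]. Barvinok, Lee and Novik [26, 27] constructed polytopes with arbitrarily many vertices in which most $k$-sets span faces, for fixed $k$ and large dimension. Our result allows $k$ to be proportional to the dimension.

## II. Setting, notation, and known formulas

We observe $y=X\beta+e$, where $X\in\mathbb R^{n\times p}$ and $\|e\|\le\eta$, and compute
$$
\hat\beta\in\arg\min\{\|\theta\|_1:\ \|X\theta-y\|\le\eta\}.\tag{1}
$$
Basis pursuit is the case $\eta=0$. It *recovers* $\beta$ if $\beta$ is the unique minimizer. Unmarked norms are Euclidean, logarithms are natural, and $c,C$ denote positive absolute constants.

Let $\beta$ have support $S$. By [28, Theorems 4.26 and 4.30], $\beta$ is recovered if and only if the columns $(X_i)_{i\in S}$ are linearly independent and the row space of $X$ contains a vector $v$ with
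$$
v_i=\operatorname{sign}\beta_i\quad(i\in S),\qquad |v_j|<1\quad(j\notin S).\tag{2}
$$

In the *random signal model* with sparsity $\varepsilon\in(0,1)$, the signs $s_j=\operatorname{sign}\beta_j$ are i.i.d. with law
$$(1-\varepsilon)\delta_0+\tfrac\varepsilon2(\delta_{-1}+\delta_{+1}),$$
independently of $X$. The magnitudes are arbitrary. Let $\alpha^\star(\varepsilon)$ be the infimum of those $\alpha$ for which some sequence of $\lceil\alpha p\rceil\times p$ matrices gives recovery with probability tending to one. By averaging, allowing random matrices does not change $\alpha^\star$.

We use two known results.

**Theorem 1** (Donoho–Tanner transition [3–6]). *For $g\sim\mathcal N(0,1)$, set*
$$
\alpha_{\rm DT}(\varepsilon)=\min_{\tau>0}\Big\{\varepsilon(1+\tau^2)+(1-\varepsilon)\,\mathbb E(|g|-\tau)_+^2\Big\}.\tag{3}
$$
*Let $X$ have i.i.d. standard Gaussian entries and let $n/p\to\alpha$. The recovery probability tends to one if $\alpha>\alpha_{\rm DT}(\varepsilon)$, and to zero if $\alpha<\alpha_{\rm DT}(\varepsilon)$. As $\varepsilon\to0$, $\alpha_{\rm DT}(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$.*

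**Theorem 2** (Gordon [29]; see [28, Theorem 9.21]). *Let $E$ be a subset of the unit sphere of $\mathbb R^D$, with Gaussian width $w(E)=\mathbb E\sup_{x\in E}\langle g,x\rangle$, $g\sim\mathcal N(0,I_D)$. If $G$ is an $n\times D$ standard Gaussian matrix and $t>0$, then with probability at least $1-e^{-t^2/2}$,*
$$
\inf_{x\in E}\|Gx\|\ge \frac n{\sqrt{n+1}}-w(E)-t.
$$

We bound widths by distances to a dual cone, following [5, 30].

## III. The main theoretical results: from $k\log(p/k)$ to $k$

This section gives the construction, the statements and the ideas behind them. Complete proofs are in the appendices.

### A. Recovery from $O(k)$ samples

Fix integers $1\le k<p$ and $d\ge30$, and put
$$
b=2^d,\qquad\lambda=\tfrac18,\qquad\mu=\tfrac12\lambda^2=2^{-7}.
$$
Let $L\ge1$ be the least integer with $kb^L\ge p$. Index the features by $j\in\{0,\dots,p-1\}$ and write
$$
j=j_*+k\sum_{t=0}^{L-1}j_t\,b^t,\qquad0\le j_*<k,\quad0\le j_t<b.
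$$

For $0\le l\le L$, a *cell of depth $l$* is a nonempty residue class of features modulo $kb^l$. It fixes $j_*,j_0,\dots,j_{l-1}$. Write $Q_l(j)$ for the cell of depth $l$ containing $j$. Any two cells are nested or disjoint, and cells of depth $L$ are singletons. Cells of different depths are treated as distinct indices, even if they coincide as sets.

Choose points $\omega_0,\dots,\omega_{b-1}$ in the unit ball of $\mathbb R^d$ at mutual distances at least $1/2$. They exist by a volume comparison, since the balls of radius $1/2$ around a maximal such set cover the unit ball. The position of $j$ within its cell of depth $l$ is
$$
\xi_l(j)=\sum_{t=l}^{L-1}\lambda^{t-l}\omega_{j_t},\qquad\|\xi_l(j)\|\le\tfrac87.
$$
For $a=(a_0,a_1,a_2)\in\mathbb R\times\mathbb R^d\times\mathbb R$, let
$$P_a(\xi)=a_0+\langle a_1,\xi\rangle+a_2\|\xi\|^2.$$

A coefficient vector $g$ consists of a scalar $g_*$ and one block $g_Q\in\mathbb R^{d+2}$ for each cell $Q$. Define a matrix $\Phi$ with $p$ rows by
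$$
(\Phi g)_j=\kappa_jg_*+\sum_{l=0}^L\mu^l\,P_{g_{Q_l(j)}}\big(\xi_l(j)\big).\tag{4}
$$
The sum contributes less than $5$ to the squared norm of row $j$. We choose $\kappa_j>0$ so that this squared norm equals $9$, and set
$$
\Sigma=\tfrac19\Phi\Phi^\top.\tag{5}
$$
Thus $\Sigma$ has unit diagonal. It is positive definite, because the cells of depth $L$ make $\Phi$ surjective.

For a support $S$ and $i\in S$, let $l_i$ be the least depth with $Q_{l_i}(i)\cap S=\{i\}$. Define the *separation cost*
$$
W(S)=\sum_{i\in S}\mu^{-2l_i}.
$$
We call a $k$-set $S$ *typical* if $W(S)\le2^{21}k$.

**Lemma 1** (Separation cost). *A uniformly random $k$-set is typical with probability at least $1-1/(8k)$.*

**Theorem 3** (Recovery without the logarithm). *Let $X$ have $n\ge Cdk$ independent rows with law $\mathcal N(0,\Sigma)$, and let $S$ be typical. With probability at least $1-e^{-n/32}$, the following holds for all $\beta\in\mathbb R^p$, all $\eta\ge0$ and all $\|e\|\le\eta$. Every solution of (1) satisfies*
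$$
\|\hat\beta-\beta\|_1\le C\Big(\frac pk\Big)^{6/d}\Big(\|\beta_{S^c}\|_1+\eta\sqrt{k/n}\Big).\tag{6}
$$
*In particular, basis pursuit recovers every vector supported on $S$.*

With $d=30$, the sample size is $O(k)$ and does not depend on $p$. With $d$ of order $\log(p/k)$, we obtain the usual sample size and the usual error bound.

*Proof sketch —* We must turn the random function $\Phi g$ into a multiple of a certificate (2), moving $g$ by a squared distance $O(dk)$. Around each $i\in S$ we subtract a Taylor polynomial of $\Phi g$ and add a quadratic cap. At depth $l$, the remaining fluctuations are of order $\mu^l$, up to a factor $l+1$, while the cap leaves room $\lambda^{2l}$. Since $\mu<\lambda^2$, finer scales need no correction. A cap at depth $l$ costs $\mu^{-2l}$, but only a fraction of order $b^{-(l-1)}$ of the support points needs one. See Appendix A.

### B. Optimality among all designs

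**Theorem 4** (Lower bounds). *Let $1\le k<p$ and let $X\in\mathbb R^{n\times p}$ be arbitrary.*

*(i) If basis pursuit recovers at least half of the $2^k\binom pk$ sign patterns with $k$ nonzero entries, then*
$$n\ge2k\Big(1-\frac5{\log(p/k)}\Big).$$

*(ii) Let $K\ge2$. Suppose that some map $\mathcal A:\mathbb R^n\to\mathbb R^p$ satisfies, for at least half of the $k$-sets $S$,*
$$
\|\mathcal A(X\beta)-\beta\|_1\le K\|\beta_{S^c}\|_1\quad\text{for all }\beta\in\mathbb R^p.\tag{7}
$$
*Then $n\ge ck\,(1+\log(p/k)/\log K)$.*

*Proof sketch —* Part (i) follows from McMullen's upper bound theorem [31]. Part (ii) is the volume argument of Do Ba, Indyk, Price and Woodruff [32], applied within the family of supports satisfying (7). See Appendix B.

Together, Theorems 3 and 4 determine the order of the best phase transition.

**Corollary 1** (The optimal threshold). *For all $1\le k<p$, there is a matrix with at most $Ck$ rows for which basis pursuit recovers every vector supported on $S$, for all but a fraction $1/(4k)$ of the $k$-sets $S$. Moreover, for every $\varepsilon\in(0,1)$,*
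$$
2\varepsilon\Big(1-\frac5{\log(1/\varepsilon)}\Big)\le\alpha^\star(\varepsilon)\le C\varepsilon.
$$
*Hence $\alpha^\star(\varepsilon)/\alpha_{\rm DT}(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Take $d=30$, and let $n$ be a sufficiently large multiple of $k$. The expected fraction of supports on which (6) fails is at most $1/(8k)+e^{-n/32}\le1/(4k)$. Some realization of $X$ does at least as well.

The same exceptional fraction bounds the failure probability for smaller supports, since a uniform subset of a uniform $k$-set is uniform. Taking $k=\lceil2\varepsilon p\rceil$ gives the upper bound for $\varepsilon<1/3$. For larger $\varepsilon$, use $\alpha^\star\le1$.

Conversely, suppose the recovery probability tends to one. Then there are support sizes $k$ with $k/p\to\varepsilon$ at which the conditional recovery probability is at least $1/2$. Apply Theorem 4(i). ∎

The randomness can also be moved from the signal to the design. After a uniformly random permutation of its columns, this matrix recovers any *fixed* $k$-sparse vector with probability at least $1-1/(4k)$.

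**Corollary 2** (Samples versus stability). *There is an absolute constant $K_0$ such that, for all $K\ge K_0$, the least $n$ for which some design and some estimator satisfy (7) on at least half of the supports is*
$$
\Theta\Big(k+\frac{k\log(p/k)}{\log K}\Big).
$$
*Basis pursuit attains this order.*

*Proof.* Take $d=\max\{30,\lceil12\log(p/k)/\log K\rceil\}$. The factor in (6) is at most $C\sqrt K$, which is at most $K$ for $K\ge C^2$. Fix $X$ by averaging as above. The lower bound is Theorem 4(ii). ∎

### C. Weakly correlated pairs

A much simpler design already crosses the Donoho–Tanner curve. In the *paired design*, the rows of $X$ are independent centered Gaussian vectors whose covariance is block diagonal, with blocks
$$
\Sigma_r=\begin{pmatrix}1&r\\r&1\end{pmatrix}.
$$
If $p$ is odd, the last feature is an independent standard Gaussian.

**Theorem 5** (Pairs beat isotropy). *Fix $\varepsilon\in(0,1)$. Let $\alpha_0=\alpha_{\rm DT}(\varepsilon)$, and let $\tau_0$ be the minimizer in (3). In the random signal model with the paired design, the recovery probability tends to one whenever $\lim n/p>\alpha_r$, where, as $r\to0$,*
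$$
\alpha_r=\alpha_0-\frac{\alpha_0^2\tau_0^2}{12}\Big(\tau_0^2-3(1-\alpha_0)\Big)r^4+O_\varepsilon(r^6).\tag{8}
$$
*There is a unique $\varepsilon_0\in(0,1)$ at which $\tau_0^2=3(1-\alpha_0)$, and the bracket is positive exactly when $\varepsilon<\varepsilon_0$. Consequently,*
$$\alpha^\star(\varepsilon)<\alpha_{\rm DT}(\varepsilon)\qquad\text{for all }0<\varepsilon<\varepsilon_0.$$

Solving the scalar equation numerically gives $\varepsilon_0\approx0.027$, where $\tau_0\approx1.615$ and $\alpha_0\approx0.130$.

*Proof sketch —* Random signs make the width bound even in $r$. Its quadratic term vanishes because $\tau_0$ is optimal. The quartic term can be computed exactly by Gaussian integration by parts. See Appendix C.

## IV. Discussion

*Size of the gain —* We have not optimized the constant in Theorem 3, and the value given by our proof is far too large for practical use. Theorem 5 applies at realistic sparsities, but the improvement it guarantees is small.

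*The two costs —* Removing the logarithm requires an exceptional set of supports, by [14, 15]. It also requires a loss of stability: by Theorem 4(ii), any estimator using $O(k)$ samples has $K\ge(p/k)^{\Omega(1)}$. Neither feature of Theorem 3 can therefore be dropped.

*A remark on centrally symmetric polytopes —* A centrally symmetric polytope with at most $2p$ vertices has at most $2^k\binom pk$ proper faces of dimension $k-1$. Indeed, each such face is determined by $k$ affinely independent vertices, no two of them antipodal. By (2), distinct recovered sign patterns give distinct such faces of $\operatorname{conv}\{\pm X_j\}$. Apply Corollary 1 with sparsity $\lfloor n/C\rfloor$ and pass to subsets. It follows that the maximum number of these faces, over such polytopes in $\mathbb R^n$, is
$$
\big(1-O(1/n)\big)\,2^k\binom pk,
$$
uniformly over $1\le k\le cn$ and all $p>n$.

## V. Conclusion

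For typical sparse signals, the logarithm in the sample complexity of basis pursuit depends on the design. With suitably correlated features, order $k$ samples suffice, and basis pursuit matches every other estimator, up to constants, at each stability level $K\ge K_0$. Two questions remain open: the exact asymptotics of $\alpha^\star(\varepsilon)/\varepsilon$ as $\varepsilon\to0$, and whether the Donoho–Tanner curve is optimal for sufficiently dense signals.

## Appendix A: The multiscale design

### 1. Proof of Lemma 1

Let $m_Q=|S\cap Q|$, and let $M_l=\sum_Qm_Q(m_Q-1)$, summed over the cells of depth $l$. If $l_i=l+1$, then $i$ shares its cell of depth $l$ with another point of $S$. Therefore
$$
W(S)\le k+Z,\qquad Z=\sum_{l=0}^{L-1}\mu^{-2(l+1)}M_l.
$$

Fix $l<L$ and put $\nu_Q=k|Q|/p$. Since $kb^l<p$, we have $|Q|\le2p/(kb^l)$. Hence $\nu_Q\le2b^{-l}$, while $\sum_Q\nu_Q=k$. Writing $(m)_q$ for the falling factorial,
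$$
\mathbb E(m_Q)_q=\frac{(k)_q(|Q|)_q}{(p)_q}\le\nu_Q^q
$$
for $q\le k$, and the left side vanishes for $q>k$. The identity $(m)_2^2=(m)_4+4(m)_3+2(m)_2$ then gives $\mathbb E(m_Q)_2^2\le14\nu_Q^2$.

Multivariate hypergeometric counts are negatively associated [33]. In particular, nondecreasing functions of the counts in two disjoint cells have nonpositive covariance. Thus
$$
\mathbb EM_l\le2kb^{-l},\qquad\operatorname{Var}M_l\le28kb^{-l}.
$$
We have $\mu^{-2}b^{-1/2}=2^{14-d/2}\le1/2$. Summing over $l$, with the triangle inequality for standard deviations, gives
$$\mathbb EZ\le2^{16}k,\qquad(\operatorname{Var}Z)^{1/2}\le2^{18}\sqrt k.$$
By Chebyshev's inequality, $Z\le\mathbb EZ+2^{20}k$ except with probability at most $1/(16k)$. On this event $W(S)\le2^{21}k$. ∎

### 2. A deterministic certificate

Set
$$
R=2\sqrt d,\qquad A=16200R,\qquad\gamma=\tfrac1{300}(k/p)^{6/d}.
$$
Since $b^{L-1}<p/k$, we have $\gamma\le\lambda^{2(L-1)}/300$. Call a coefficient vector $g$ *tame* if $g_*=0$ and $\|g_Q\|\le(l+1)R$ for every $l$ and every cell $Q$ of depth $l$.

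**Lemma 2.** *For every tame $g$, every support $S$ and every $s\in\{\pm1\}^S$, there is a coefficient vector $u$ with $\|u\|\le21A\sqrt{W(S)}$ such that $v=\Phi(g+u)$ satisfies*
$$
v_i=As_i\quad(i\in S),\qquad|v_j|\le(1-\gamma)A\quad(j\notin S).
$$

*Proof.* We use two facts about the polynomials $P_a$. First, $|P_a(\xi)|\le\|a\|(1+\|\xi\|^2)$, which is at most $3\|a\|$ when $\|\xi\|\le8/7$. Second,
$$
P_a(\xi+\theta\Delta)=P_a(\xi)+\theta\langle a_1+2a_2\xi,\Delta\rangle+\theta^2a_2\|\Delta\|^2.
$$
Consequently, for $\|\xi\|\le8/7$ and $\theta\ge1$,
$$
P_a(\xi+\theta\,\cdot)=P_{a'}\quad\text{with}\quad\|a'\|\le7\theta^2\|a\|.\tag{9}
$$
Let $f=\Phi g$. The first fact gives $|f_j|\le3R\sum_l(l+1)\mu^l\le4R$ for all $j$.

*Step 1: a Taylor estimate.* For $i\in S$, define
$$
T_i(\Delta)=\sum_{l=0}^L\mu^lP_{g_{Q_l(i)}}\big(\xi_l(i)+\lambda^{-l}\Delta\big),\qquad\Delta\in\mathbb R^d.
$$
Then $T_i(0)=f_i$. By (9) and $\mu/\lambda^2=1/2$, we have $T_i=P_a$ for some $a$ with
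$$\|a\|\le7R\sum_{l\ge0}(l+1)2^{-l}=28R.$$

Let $j\in Q_0(i)$ with $j\ne i$. Let $t\le L-1$ be the first index with $j_t\ne i_t$, and put $\Delta=\xi_0(j)-\xi_0(i)$. The term of index $t$ in $\Delta$ has norm between $\lambda^t/2$ and $2\lambda^t$. The later terms have total norm at most $2\lambda^t/7$. Hence
$$
\lambda^t/5\le\|\Delta\|\le3\lambda^t.\tag{10}
$$

For $l\le t$, we have $Q_l(j)=Q_l(i)$ and $\xi_l(j)=\xi_l(i)+\lambda^{-l}\Delta$. The terms of depth $l$ in $f_j$ and $T_i(\Delta)$ are therefore equal.

For $l>t$, we have $\|\xi_l(i)+\lambda^{-l}\Delta\|\le4\lambda^{t-l}$. The absolute values of the two terms of depth $l$ then sum to at most
$$
\mu^l(l+1)R\,\big(4+16\lambda^{2(t-l)}\big)\le18R\lambda^{2t}(l+1)2^{-l}.
$$
Since $\sum_{l\ge1}(l+1)2^{-l}=3$, it follows from (10) that
$$
|f_j-T_i(\Delta)|\le54R\lambda^{2t}\le1350R\|\Delta\|^2=\frac A{12}\|\Delta\|^2.\tag{11}
$$

*Step 2: one correction per support point.* The cells $Q^{(i)}=Q_{l_i}(i)$, $i\in S$, are pairwise disjoint. Otherwise one would contain another, and hence two points of $S$. Define
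$$
U_i(\zeta)=As_i\Big(1-\frac{\|\zeta\|^2}6\Big)-T_i(\lambda^{l_i}\zeta).
$$
This polynomial has coefficient norm at most $2A+28R\le3A$. By (9), the function $\xi\mapsto U_i(\xi-\xi_{l_i}(i))$ equals $P_{a^{(i)}}$ for some $a^{(i)}$ with $\|a^{(i)}\|\le21A$.

Set $u_{Q^{(i)}}=\mu^{-l_i}a^{(i)}$ for $i\in S$, and set all other coordinates of $u$ to zero. Then $\|u\|\le21A\sqrt{W(S)}$.

*Step 3: verification.* Outside the cells $Q^{(i)}$, we have $|v_j|=|f_j|\le4R\le(1-\gamma)A$.

For $j\in Q^{(i)}$, put $\Delta=\xi_0(j)-\xi_0(i)$ and $\zeta=\xi_{l_i}(j)-\xi_{l_i}(i)=\lambda^{-l_i}\Delta$. Then
$$
v_j=As_i\Big(1-\frac{\|\zeta\|^2}6\Big)+f_j-T_i(\Delta).
$$
In particular, $v_i=As_i$. If $j\ne i$, then $\|\Delta\|^2\le\|\zeta\|^2\le(16/7)^2<6$. By (11) and (10),
$$
|v_j|\le A\Big(1-\frac{\|\Delta\|^2}{12}\Big)\le A\Big(1-\frac{\lambda^{2(L-1)}}{300}\Big)\le(1-\gamma)A.\qquad∎
$$

### 3. Proof of Theorem 3

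*Truncation.* Let $g$ be a standard Gaussian coefficient vector. Form a tame vector $\bar g$ by setting $g_*$ to zero and projecting each block of depth $l$ onto the ball of radius $(l+1)R$.

Since $\mathbb E\|g_Q\|\le\sqrt{d+2}\le R$, Gaussian concentration gives $\mathbb P(\|g_Q\|>R+x)\le e^{-x^2/2}$ for $x\ge0$. Hence
$$
\mathbb E\big(\|g_Q\|-(l+1)R\big)_+^2\le\int_0^\infty2x\,e^{-(x+lR)^2/2}\,dx\le2e^{-2dl^2}.
$$
There are at most $k2^{dl}$ cells of depth $l$, so
$$
\mathbb E\|g-\bar g\|^2\le1+2k\sum_{l\ge0}2^{dl}e^{-2dl^2}\le4k.\tag{12}
$$

*Width.* Recall that $\Phi^\top$ is injective, and define
$$
\mathcal T=\{h\ne0:\|h_S\|_1\ge(1-\gamma)\|h_{S^c}\|_1\},\qquad E=\Big\{\frac{\Phi^\top h}{\|\Phi^\top h\|}:h\in\mathcal T\Big\}.
$$
Given $h\in\mathcal T$, apply Lemma 2 to $\bar g$, with signs satisfying $s_ih_i=-|h_i|$ on $S$. Then
$$\langle\bar g+u,\Phi^\top h\rangle=\langle v,h\rangle\le-A\|h_S\|_1+(1-\gamma)A\|h_{S^c}\|_1\le0.$$
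It follows that
$$
\langle g,\Phi^\top h\rangle\le\langle g-\bar g-u,\Phi^\top h\rangle\le\Big(\|g-\bar g\|+21A\sqrt{W(S)}\Big)\|\Phi^\top h\|.
$$
The factor in parentheses does not depend on $h$. For typical $S$, (12) therefore gives $w(E)\le C\sqrt{dk}$.

Write $X=G\Phi^\top/3$, with $G$ standard Gaussian. If $n$ is at least a sufficiently large multiple of $dk$, then $w(E)\le\sqrt n/4$. Apply Theorem 2 with $t=\sqrt n/4$, using $n/\sqrt{n+1}\ge0.7\sqrt n$. With probability at least $1-e^{-n/32}$,
$$
\|Xh\|\ge\frac{\sqrt n}{15}\|\Phi^\top h\|\qquad\text{for all }h\in\mathcal T.\tag{13}
$$

*Null space inequality.* Assume (13). Apply Lemma 2 again, now with $g=0$ and $s_ih_i=|h_i|$ on $S$. For $h\in\mathcal T$,
$$
\|h_S\|_1-(1-\gamma)\|h_{S^c}\|_1\le\frac{\langle u,\Phi^\top h\rangle}A\le21\sqrt{W(S)}\,\|\Phi^\top h\|.
$$
Combining this with (13) gives
$$
\|h_S\|_1\le(1-\gamma)\|h_{S^c}\|_1+C\sqrt{k/n}\,\|Xh\|.\tag{14}
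$$
For $h\notin\mathcal T$, (14) holds trivially.

*Error bound.* Let $h=\hat\beta-\beta$. Both vectors are feasible in (1), so $\|Xh\|\le2\eta$. From $\|\hat\beta\|_1\le\|\beta\|_1$ we get
$$\|h_{S^c}\|_1\le\|h_S\|_1+2\|\beta_{S^c}\|_1.$$
Substituting (14),
$$
\gamma\|h_{S^c}\|_1\le2\|\beta_{S^c}\|_1+C\eta\sqrt{k/n}.
$$
A second use of (14) bounds $\|h_S\|_1$. Since $1/\gamma=300(p/k)^{6/d}$, this proves (6). ∎

## Appendix B: Lower bounds for arbitrary designs

### 1. Proof of Theorem 4(i)

We may assume $n\le2k$. For a recovered sign pattern $(S,s)$, write the vector in (2) as $v=X^\top z$. The functional $\langle z,\cdot\rangle$ exposes a proper face of $\mathcal P=\operatorname{conv}\{\pm X_j\}$. Among the $2p$ labelled points $\pm X_j$, this face contains exactly the points $s_iX_i$, $i\in S$. Distinct patterns therefore give distinct faces, and $\mathcal P$ has at least $2^{k-1}\binom pk\ge(p/k)^k$ proper faces.

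The upper bound theorem [31] states that the cyclic polytope maximizes the number of faces of each dimension, among polytopes with a given dimension $D$ and a given number $N$ of vertices. The cyclic polytope is simplicial and has at most $2\binom N{\lfloor D/2\rfloor}$ facets. It thus has at most $2^{D+1}\binom N{\lfloor D/2\rfloor}$ proper faces.

Here $D\le n$ and $N\le2p$. With $m=\lfloor n/2\rfloor\le p$, we obtain
$$
\Big(\frac pk\Big)^k\le2^{n+1}\binom{2p}m\le2^{2k+1}\Big(\frac pk\Big)^m\frac{(2k)^m}{m!}\le2^{2k+1}e^{2k}\Big(\frac pk\Big)^{n/2}.
$$
Taking logarithms gives $(k-n/2)\log(p/k)\le5k$. ∎

### 2. Proof of Theorem 4(ii)

If $S$ satisfies (7), then $X$ is injective on vectors supported on $S$, so $n\ge k$. This proves the claim when $p/k<256$. Assume from now on that $p/k\ge256$.

A uniform $k$-set meets a given $k$-set in at least $k/2$ points with probability at most $2^k(k/p)^{k/2}$. Greedy selection therefore gives
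$$
M\ge\tfrac12\Big(\frac p{4k}\Big)^{k/2}\ge\Big(\frac pk\Big)^{k/4}
$$
supports that satisfy (7) and have pairwise symmetric differences larger than $k$.

Let $B$ be the unit $\ell_1$ ball and put $\rho=k/(2K+2)$. If $S$ is one of these supports and $\beta\in\mathbf 1_S+\rho B$, then (7) gives
$$\|\mathcal A(X\beta)-\mathbf 1_S\|_1\le(K+1)\rho=k/2.$$
The $M$ sets $X\mathbf 1_S+\rho XB$ are therefore disjoint. All of them lie in $(k+\rho)XB$. Comparing volumes in the range of $X$ gives $M\le(2K+3)^n\le K^{3n}$. Thus $n\ge k\log(p/k)/(12\log K)$, which together with $n\ge k$ proves the claim. ∎

## Appendix C: The paired design

This appendix proves Theorem 5.

### 1. Reduction to two dimensions

For $\tau>0$, let $I_j=\{\tau s_j\}$ if $s_j\ne0$, and $I_j=[-\tau,\tau]$ otherwise. The product $\prod_jI_j$ is $\tau$ times the subdifferential of the $\ell_1$ norm at $\beta$. Define
$$
V(x,r)=\min_{z\in I_1\times I_2}(x-z)^\top\Sigma_r^{-1}(x-z),\qquad F(r,\tau)=\tfrac12\,\mathbb E\,V(x,r).
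$$
The expectation is over $s_1,s_2$ and an independent $x\sim\mathcal N(0,\Sigma_r)$.

Let $\Gamma$ be the full $p\times p$ covariance, so that $X=G\Gamma^{1/2}$. If recovery fails, then $\ker X$ contains a nonzero element of the cone
$$\mathcal D=\Big\{h:\langle z,h\rangle\le0\text{ for all }z\in\prod_jI_j\Big\}.$$
For $h\in\mathcal D$, $z\in\prod_jI_j$ and $g\in\mathbb R^p$,
$$
\langle g,\Gamma^{1/2}h\rangle\le\|g-\Gamma^{-1/2}z\|\,\|\Gamma^{1/2}h\|.
$$
Conditionally on the signs, the squared width of the set of unit vectors in $\Gamma^{1/2}\mathcal D$ is thus at most $\mathbb E_g\min_z\|g-\Gamma^{-1/2}z\|^2$.

This quantity is a sum over blocks. By the law of large numbers for the signs, it equals $p\,(F(r,\tau)+o(1))$ in probability. By Theorem 2, recovery succeeds with probability tending to one whenever $\lim n/p>F(r,\tau)$. It remains to expand $F$ and choose $\tau$.

### 2. A change of variables

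Let $z$ be the minimizer defining $V(x,r)$, and put
$$h=\Sigma_r^{-1}(x-z),\qquad g=z+h.$$
The optimality condition says that $h$ lies in the normal cone of $I_1\times I_2$ at $z$. Equivalently, $z_j$ is the projection of $g_j$ onto $I_j$. Thus $z_j$ and $h_j$ are functions of $(g_j,s_j)$, and
$$
x=(g_1+rh_2,\ g_2+rh_1)
$$
defines a piecewise affine bijection of $\mathbb R^2$. With $a_j=\mathbf 1\{h_j\ne0\}$, we have $dh_j/dg_j=a_j$ almost everywhere. The Jacobian of the bijection is $1-r^2a_1a_2$.

Let $\mathbb E_0$ denote expectation when $g_1,g_2$ are independent standard Gaussians, independent of the signs. We have
$$x^\top\Sigma_r^{-1}x=z^\top\Sigma_r^{-1}z+2z^\top h+h^\top\Sigma_rh.$$
The true law of $g$ therefore has the following density with respect to this reference law:
$$
\Lambda=\frac{1-r^2a_1a_2}{\sqrt{1-r^2}}\exp\Big(-rh_1h_2+\frac{rz_1z_2-r^2Z}{1-r^2}\Big),\qquad Z=\frac{z_1^2+z_2^2}2.\tag{15}
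$$
Since $V=h^\top\Sigma_rh$, we obtain $F=\mathbb E_0[(h_1^2+rh_1h_2)\Lambda]$.

This formula shows that $F$ is smooth for $|r|<1/2$ and $\tau>0$. To see it, use $h_j$ as the integration variable where $z_j=\pm\tau$, and $z_j/\tau\in(-1,1)$ elsewhere. The domains of integration are then fixed, and the integrands are smooth in $(r,\tau)$ with Gaussian decay. Changing the signs of $x_2$ and $s_2$ shows that $F$ is even in $r$.

The envelope theorem gives $\nabla_xV=2h$ and $\partial_rV=-2h_1h_2$. The function $h$ is Lipschitz in $x$, and inverting the Jacobian matrix gives
$$\frac{\partial h_1}{\partial x_2}=-\frac{ra_1a_2}{1-r^2}.$$
The density $\varphi_r$ of $\mathcal N(0,\Sigma_r)$ satisfies $\partial_r\varphi_r=\partial_{x_1}\partial_{x_2}\varphi_r$. Two integrations by parts now yield
$$
\partial_rF=-\mathbb E_0\Big[\Big(\frac{r\,a_1a_2}{1-r^2}+h_1h_2\Big)\Lambda\Big].\tag{16}
$$

Finally, put $U=h_1h_2-z_1z_2$. The first Taylor coefficients of $\Lambda=1+r\Lambda_1+r^2\Lambda_2+r^3\Lambda_3+\cdots$ are
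$$
\begin{aligned}
\Lambda_1&=-U,\\
\Lambda_2&=\tfrac12U^2-Z+\tfrac12-a_1a_2,\\
\Lambda_3&=-\tfrac16U^3+UZ+z_1z_2-U\big(\tfrac12-a_1a_2\big).
\end{aligned}
$$

### 3. The expansion

Write
$$F(r,\tau)=F_0(\tau)+r^2F_2(\tau)+r^4F_4(\tau)+O(r^6),$$
locally uniformly in $\tau$. We drop the index for a single coordinate. The function $F_0=\mathbb E_0h^2$ is the one minimized in (3). Put
$$\chi=\mathbb E_0a,\qquad D=\mathbb E_0hz=-\varepsilon\tau^2+(1-\varepsilon)\tau\,\mathbb E(|g|-\tau)_+.$$
Differentiating $F_0$, and using the Gaussian identity $\mathbb E_0gh=\mathbb E_0a$, gives
$$
F_0'=-2D/\tau,\qquad F_0''=2\chi,\qquad\chi=F_0+D.
$$
The coefficient of $r$ in (16) is $-(\chi^2-F_0^2+D^2)=-2\chi D$. Hence $F_2=\chi\tau F_0'/2$.

At $\tau=\tau_0$, we have $D=0$ and $\chi=F_0=\alpha_0$. Therefore
$$
F_0''(\tau_0)=2\alpha_0,\qquad F_2(\tau_0)=0,\qquad F_2'(\tau_0)=\alpha_0^2\tau_0.\tag{17}
$$

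For the quartic term, fix $\tau=\tau_0$ and write $T=\tau_0^2$. Since $z^2=T$ whenever $a=1$,
$$
\mathbb E_0az^2=\mathbb E_0h^2z^2=T\alpha_0,\qquad\mathbb E_0hz^3=0.
$$
Gaussian integration by parts gives $\mathbb E_0[gh^2z]=2D=0$ and $\mathbb E_0[gh^3]=3\alpha_0$. Substituting $g=h+z$, we find
$$
\mathbb E_0h^3z=-T\alpha_0,\qquad\mathbb E_0h^4=(3+T)\alpha_0.
$$
By independence of the two coordinates,
$$
\begin{aligned}
\mathbb E_0[a_1a_2U^2]&=(1+T^2)\alpha_0^2,\\
\mathbb E_0[h_1h_2U]&=\alpha_0^2,\\
\mathbb E_0[h_1h_2U^3]&=\big((3+T)^2-3T^2+3T^2\big)\alpha_0^2=(3+T)^2\alpha_0^2.
\end{aligned}
$$
Also, $\mathbb E_0[h_1h_2z_1z_2]=D^2=0$, and $Z=T$ whenever $a_1a_2=1$. It follows that
$$
\mathbb E_0[a_1a_2\Lambda_2]=\alpha_0^2\Big(\frac{T^2}2-T\Big),\qquad
\mathbb E_0[h_1h_2\Lambda_3]=-\alpha_0^2\Big(1+\frac{T^2}6\Big).
$$
The coefficient of $r^3$ in (16) is thus
$$
4F_4(\tau_0)=-\Big(\alpha_0^2+\mathbb E_0[a_1a_2\Lambda_2]+\mathbb E_0[h_1h_2\Lambda_3]\Big)=-\frac{\alpha_0^2T(T-3)}3.\tag{18}
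$$

Now choose $\tau_r=\tau_0(1-\alpha_0r^2/2)$ and define $\alpha_r=F(r,\tau_r)$. By (17) and (18),
$$
\alpha_r=\alpha_0+\Big(\frac{\alpha_0^3T}4-\frac{\alpha_0^3T}2-\frac{\alpha_0^2T(T-3)}{12}\Big)r^4+O(r^6),
$$
which is (8).

### 4. The sign of the correction

At $\tau_0$, the identities $\mathbb E_0g^2=1$ and $D=0$ give $1-\alpha_0=\mathbb E_0z^2$. Hence
$$
\frac{1-\alpha_0}{\tau_0^2}=1-(1-\varepsilon)\,\mathbb E\Big(1-\frac{g^2}{\tau_0^2}\Big)_+.\tag{19}
$$
The equation $D=0$ reads
$$\frac\varepsilon{1-\varepsilon}=\frac{\mathbb E(|g|-\tau_0)_+}{\tau_0}.$$
So $\tau_0$ decreases continuously from $\infty$ to $0$ as $\varepsilon$ increases from $0$ to $1$. The right side of (19) therefore increases strictly and continuously from $0$ to $1$. It equals $1/3$ at a unique $\varepsilon_0$, and it is smaller than $1/3$ exactly when $\varepsilon<\varepsilon_0$.

For these $\varepsilon$, the coefficient of $r^4$ in (8) is negative. Every sufficiently small $r\ne0$ then gives $\alpha^\star(\varepsilon)\le\alpha_r<\alpha_{\rm DT}(\varepsilon)$. ∎
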